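# Limit Cycles and a Finite-Horizon Lyapunov Function for RFLO Learning in Linear Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Random feedback local online (RFLO) learning trains recurrent neural networks (RNNs) with updates that need not decrease the loss. Williams, Payeur and Lajoie (2026) classified its fixed points in data-aligned linear RNNs and showed that its weight changes have low rank. We ask whether RFLO decreases some other quantity. In their single-mode model the answer can be no: with weak feedback and a nonnegative trace that decays faster than the teacher's positive mode, an open set of initial conditions is attracted to limit cycles. In wide linear networks the answer is yes, and the low-rank restriction is the reason. For sequences of length $T$ with $m$ inputs and $o$ outputs, almost every network with at least $(T-1)(m+o)$ neurons has a quadratic Lyapunov function whose rate of decrease is twice the loss. The loss therefore tends to zero for every linear teacher, with no data-alignment or lazy-training assumption. For stable teachers and a contractive random orthogonal initialization, we also remove the dependence on $T$. With any fixed confidence, $O(\log^2(1/\delta))$ neurons bring the time-averaged loss of the RFLO flow down to order $\delta$ in time polynomial in $1/\delta$.

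## 1 Introduction

Local learning rules for RNNs give up the main guarantee of gradient descent, which is that a small step lowers the loss. RFLO (Murray, 2019) is a standard example. It sends output errors to the hidden neurons through a fixed random matrix and replaces propagation through time by a decaying eligibility trace.

Williams et al. (2026) studied RFLO in linear RNNs. When student, teacher and feedback are aligned, they reduced it to a three-dimensional ordinary differential equation (ODE) per mode. They found that all its fixed points are optimal, although some are unstable. Without alignment, they proved that the changes in recurrent and input weights have rank at most the number of outputs, and interpreted this as a limitation. These results do not determine whether learning converges. We ask whether RFLO has a Lyapunov function, and whether the low-rank structure helps or hinders its existence.

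The closest earlier answer concerns feedforward networks. Lillicrap et al. (2016) used a conservation law to prove that random feedback trains a two-layer linear network from zero weights. Baldi et al. (2018, Theorem 8) treated arbitrary initial weights with a Lyapunov function (see also Garg & Vempala, 2022, Appendix E). Our conservation law and potential are adaptations of theirs. Their argument needs the target to be a fixed linear function of presynaptic activity. This is the obstacle in an RNN, where presynaptic activity depends on the weights being learned.

The same obstacle arises for simplified gradient rules in adaptive filtering (Feintuch, 1976). Convergence proofs there impose a positive-real condition on the teacher (Ljung, 1977; Johnson, 1984), which extra parameters can relax (Shah & Franklin, 1982). Hardt et al. (2018) used extra states similarly for exact gradients. These results concern canonical parametrizations rather than dense networks with random feedback. Massé and Ollivier (2020) proved local convergence for several recurrent algorithms whose gradients are asymptotically unbiased. Pehle and Slotine (2026) certified the stability of an adaptive network by placing fixed random features in parallel with it. We know of no earlier global convergence theorem for RFLO from generic weights, and no proof that it can cycle.

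Our starting point is that a low-rank weight change acts on the initial network as a few extra input channels. A wide network has linear decoders that see the true input and ignore these channels, and learning cannot alter what such a decoder reads. We obtain four results.

1. The single-mode ODE has attracting limit cycles at every horizon $2\le T\le\infty$, provided $0\le\hat w<w_\star<1$ and the feedback is weak. Here $\hat w$ and $w_\star$ are the decay factors of the trace and the teacher.
2. For finite $T$ and width $n\ge(T-1)(m+o)$, almost every initialization admits a Lyapunov function, and the loss tends to zero for every linear teacher. With small discrete steps, the total error is finite on any stream of bounded input sequences.
3. This guarantee holds from every low-rank perturbation of the initial weights of the kind RFLO makes. In that form, it fails at every smaller width.
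4. For stable teachers and contractive random orthogonal initial weights, polylogarithmic width gives a small time-averaged loss, uniformly in $T$. This holds for the sequence loss, and for the terminal loss with white input.

## 2 Methods

We first write RFLO in coordinates adapted to its eligibility trace. We then construct the decoders and use them to define a potential.

### 2.1 Student-Teacher Model

The student is
$$h_{t+1}=Wh_t+Bx_t,\qquad y_t=Ah_t,\qquad h_0=0,$$
with $x_t\in\mathbb R^m$, $h_t\in\mathbb R^n$ and $y_t\in\mathbb R^o$. The teacher $(A_\star,W_\star,B_\star)$ has the same form and any hidden dimension. The error is $\varepsilon=y-y^\star$. All signals vanish for $t<0$.

Unless stated otherwise, the inputs $x_0,\dots,x_T$ have any joint distribution with finite second moments. The last input has no effect and is included for notation. *White* input means independent standard Gaussian vectors.

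For a signal $p$, let $\langle p\rangle$ denote either $\mathbb E[p_T]$ (the *terminal* average) or $T^{-1}\sum_{t=0}^T\mathbb E[p_t]$ (the *sequence* average). Set
$$\|p\|_T^2=\langle|p|^2\rangle,\qquad L=\tfrac12\|\varepsilon\|_T^2.$$
For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

### 2.2 Learning Algorithm

Let $D$ be the one-step delay, and let $K=\sum_{j\ge0}\hat w^jD^{j+1}$ be the trace filter. Define
$$M=[\,W-\hat wI,\;B\,],\qquad u=\begin{bmatrix}h\\x\end{bmatrix},\qquad e=Ku.$$
The vector $e$ collects the eligibility traces. Since $h_{t+1}=\hat wh_t+Mu_t$, we have
$$h=KMu=Me.\tag{1}$$

Let $R\in\mathbb R^{o\times n}$ be the feedback matrix. In the small-learning-rate limit, the RFLO rule of Williams et al. (2026) is
$$\dot A=-\langle\varepsilon h^\top\rangle,\qquad \dot M=-R^\top\langle\varepsilon e^\top\rangle.\tag{2}$$
A dot denotes differentiation in training time $s$. Their low-rank result says that $M$ stays in the affine space
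$$\mathcal M=\{M_0+R^\top\Theta:\Theta\in\mathbb R^{o\times(n+m)}\}.$$

Equations (1) and (2) give $\dot MM^\top=R^\top\dot A$. Adding the transpose shows that
$$C=MM^\top-R^\top A-A^\top R\tag{3}$$
is conserved.

### 2.3 Decoders Unaffected by Learning

Write $M_0=[J,B_0]$, where $J=W_0-\hat wI$. Given $G_0,\dots,G_N\in\mathbb R^{o\times m}$, call $\Pi=[\Pi_h,G_0]$ a *decoder* for these matrices if
$$\Pi_hJ^jB_0=G_{j+1},\qquad \Pi_hJ^jR^\top=0\qquad(0\le j<N).\tag{4}$$
This is a finite-lag form of disturbance decoupling (Wonham, 1985). A decoder exists for every choice of the $G_j$ when the $n\times N(m+o)$ matrix
$$\mathcal K_N=[\,J^jB_0,\;J^jR^\top\,]_{0\le j<N}$$
has full column rank.

**Lemma 2.1.** *If $\Pi$ satisfies (4), then for every $M\in\mathcal M$ and every input,*
$$\Pi e=\sum_{j=0}^NG_jK^{j+1}x+\Pi_hJ^NK^{N+1}h.\tag{5}$$

*Proof.* By (1), $h=K(Jh+B_0x+R^\top\Theta u)$. Multiplying by $\Pi_hJ^j$ with $j<N$ removes the term containing $\Theta$:
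$$\Pi_hJ^jh=K(\Pi_hJ^{j+1}h+G_{j+1}x).$$
Substitute these identities successively into $\Pi e=K\Pi_hh+G_0Kx$. ∎

### 2.4 Deriving the Potential

Assume $R$ has rank $o$, and put $R^+=R^\top(RR^\top)^{-1}$. For any $\lambda>0$, define
$$V=\frac12\|A-\lambda R\|_F^2+\frac1{2\lambda}\|R^+(\lambda RM-\Pi)\|_F^2.\tag{6}$$
Because $RM=RM_0+RR^\top\Theta$, the sublevel sets of $V$ in $\mathbb R^{o\times n}\times\mathcal M$ are compact.

The gradients of $V$ in $A$ and $M$ are $A-\lambda R$ and $R^+(\lambda RM-\Pi)$. Using $RR^+=I$ and then $Me=h$, we find
$$
\begin{aligned}
\dot V&=-\langle\varepsilon^\top(A-\lambda R)h\rangle-\langle\varepsilon^\top(\lambda RM-\Pi)e\rangle\\
&=-\langle\varepsilon^\top(y-\Pi e)\rangle\\
&=-2L+\langle\varepsilon^\top(\Pi e-y^\star)\rangle.
\end{aligned}\tag{7}
$$
Thus $V$ is a Lyapunov function whenever a single decoder reproduces the teacher throughout $\mathcal M$.

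## 3 Results

### 3.1 Limit Cycles

We begin with one data-aligned mode. Here $n=m=o=1$, the input is white and the loss is terminal. The student is $(a,b,w)$, the teacher is $(a_\star,b_\star,w_\star)$, and $R=\hat a$. The case $T=\infty$ is the ODE analyzed by Williams et al. (2026).

**Theorem 3.1.** *Let $2\le T\le\infty$ and $0\le\hat w<w_\star<1$. There is $\kappa_0>0$ such that, whenever $0<|\hat aa_\star b_\star|<\kappa_0$, a nonempty open set of initial conditions $(a,b,w)$ converges to nonconstant periodic orbits of (2). The loss is strictly positive on these orbits.*

The proof is in Appendix A. The conservation law reduces the ODE to a family of planar systems, in which we find a supercritical Hopf bifurcation.

Having only optimal fixed points is therefore not enough for convergence. One recurrent neuron and two time steps already rule out any Lyapunov function that strictly decreases wherever the loss is positive.

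### 3.2 Global Convergence

We now drop data alignment and allow either loss.

**Theorem 3.2.** *Let $2\le T<\infty$, $\hat w\in\mathbb R$ and $n\ge(T-1)(m+o)$. Suppose $\mathcal K_{T-1}$ has full column rank, as it does for Lebesgue-almost every $(W_0,B_0,R)$. Given any linear teacher, let $\Pi$ be a decoder for*
$$G_j=A_\star(W_\star-\hat wI)^jB_\star,\qquad 0\le j\le T-1.$$
*Then, from every initial point in $\mathbb R^{o\times n}\times\mathcal M$, the solution of (2) exists for all $s\ge0$, is bounded, and satisfies*
$$\dot V=-2L,\qquad \int_0^\infty L\,ds\le\frac{V(0)}2,\qquad L(s)\to0.$$

The proof is in Appendix B. Neither network needs to be stable, the feedback can have any strength, and the weights need not remain near their initial values.

The potential has a geometric meaning. Let $A^\circ=\lambda R$, and let $M^\circ$ be the unique point of $\mathcal M$ with $\lambda RM^\circ=\Pi$. This network has output $\Pi e=y^\star$, so it is an exact solution whose readout is perfectly aligned with the feedback. Moreover,
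$$V=\tfrac12\|A-A^\circ\|_F^2+\tfrac\lambda2\|M-M^\circ\|_F^2.$$
RFLO gets closer to this solution for as long as it makes errors, even while the loss is rising. It need not end there.

The same argument applies to finite steps and arbitrarily ordered data.

**Proposition 3.3.** *In the setting of Theorem 3.2, present any succession of input sequences with $|x_t|\le1$. After the $k$th sequence, take an RFLO step of size $\eta$ on that sequence alone. Let $L_k$ be its loss before the step. There is $\eta_0>0$, independent of the sequences, such that*
$$\sum_kL_k\le V(0)/\eta\qquad\text{for }0<\eta\le\eta_0.$$

This is an analogue for RFLO of the worst-case bounds for the Widrow–Hoff rule (Cesa-Bianchi et al., 1996).

### 3.3 Width Threshold

Theorem 3.2 covers every teacher and every starting point in $\mathbb R^{o\times n}\times\mathcal M$. For a guarantee of this kind, its width is optimal.

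**Proposition 3.4.** *Let $2\le T<\infty$, $\hat w\in\mathbb R$ and $1\le n<(T-1)(m+o)$, with white input and terminal loss. For almost every $(W_0,B_0,R)$ there is $M\in\mathcal M$ with the following property. For each $A$, some stable teacher makes $(A,M)$ a fixed point of (2) with $L>0$.*

Below the threshold, a low-rank weight change can erase an input sequence from all eligibility traces. Errors on that sequence then produce no update (Appendix C). We do not claim that these fixed points are attracting.

### 3.4 Long Sequences

When the teacher forgets its distant past, it is natural to decode only $N\ll T$ lags. The remainder in (5) then involves the hidden state. This state could be exponentially large in $T$ if learning created an instability invisible at the output. The conservation law excludes that possibility.

In this subsection we assume $|\hat w|<1$ and write $\tau=(1-|\hat w|)^{-1}$. We use either the terminal loss with white input, or the sequence loss with any input satisfying $\mathbb E|x_t|^2\le m$.

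**Lemma 3.5.** *Suppose $C\preceq\gamma^2I$ initially, where $\gamma>0$ and $\rho=\gamma\tau<1$. Then, for every finite $T$ and throughout training,*
$$\|h\|_T\le\frac{\|x\|_T+\gamma^{-2}\|R\|\,\|y\|_T}{1-\rho}.$$

Consider the initialization
$$W_0=\hat wI+gO,\quad (B_0)_{ij}\sim\mathcal N(0,g_B^2/n),\quad R_{ij}\sim\mathcal N(0,g_R^2/n),\quad A_0=0,\tag{8}$$
where $O$ is Haar orthogonal and all draws are independent.

**Theorem 3.6.** *Fix a stable teacher and gains $g,g_B,g_R>0$ with $g^2+2g_B^2<(1-|\hat w|)^2$. There are constants $c>0$ and $p\ge0$, depending only on the teacher, $\hat w$ and the gains, with the following property.*

*Let $\delta,\delta'\in(0,\frac12)$ and $n\ge c\log^2(1/\delta)/\delta'$. With probability at least $1-\delta'$ under (8), simultaneously for every finite $T$, the solution of (2) exists for all training times and*
$$\frac1S\int_0^SL\,ds\le\delta+\frac{c\,\delta^{-p}}S\qquad\text{for all }S>0.$$
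*If every eigenvalue of $W_\star$ is at distance less than $g$ from $\hat w$, one can take $p=0$.*

Both proofs are in Appendix D. The teacher may have interacting or oscillatory modes, and many more modes than outputs.

## 4 Discussion

Recurrence can destroy the convergence that random feedback enjoys in two-layer linear networks, and sufficient width restores it. The mechanism is the low-rank structure identified by Williams et al. (2026). Since learning enters the dynamics through only $o$ channels, a wide network keeps a record of its recent inputs that RFLO cannot overwrite. A single data-aligned mode has no such record, so the aligned reduction and a generic wide network can have different global dynamics.

The results have limits. Theorem 3.2 gives convergence and integrability of the loss, but neither a pointwise rate nor convergence of the weights. Theorem 3.6 bounds a time average, leaves an error floor and concerns the continuous-time flow. Its constants are independent of $T$, but it does not assert that $W$ remains stable at $T=\infty$. In addition, a sufficiently wide frozen network could fit these teachers by readout learning alone. The theorems show that recurrent plasticity with random feedback does not derail learning, and they do not show that it is necessary.

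The decoder relies on the feedback directions being fixed. In e-prop and truncated backpropagation those directions change during training. Whether these rules admit a comparable potential remains open.

## Appendix A: Limit Cycles

We prove Theorem 3.1. Auxiliary symbols are local to this appendix.

**Planar reduction.** Put $\kappa=\hat aa_\star b_\star$, $q=-\hat aa$ and $\beta=-b$. The equations are invariant under $(b,\kappa)\mapsto(-b,-\kappa)$, so we assume $\kappa>0$. For $w$ near $w_\star$, define
$$c_t(w)=\frac{w^t-\hat w^t}{w-\hat w},\qquad \sigma(z)=\sum_{0\le t<T}(\hat wz)^t,\qquad P(w,z)=\sum_{0\le t<T}c_t(w)z^t.$$
Write $\sigma_\star=\sigma(w_\star)$. The coefficients of $x_{T-1-t}$ in $(Kx)_T$, $(Kh)_T$ and $\hat a\varepsilon_T$ are respectively $\hat w^t$, $bc_t(w)$ and $q\beta w^t-\kappa w_\star^t$. Hence (2) gives
$$\dot\beta=q\beta\sigma(w)-\kappa\sigma_\star,\qquad \dot w=\beta\,[\,q\beta P(w,w)-\kappa P(w,w_\star)\,].$$

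Define
$$\phi(w)=P(w,w)/\sigma(w),\qquad \chi(w)=\sigma_\star\phi(w)-P(w,w_\star).$$
Eliminating $q\beta$ from the equation for $w$ yields
$$\dot w=\phi(w)\beta\dot\beta+\kappa\beta\chi(w).\tag{9}$$
We have $\phi(w_\star)>0$ and $\chi(w_\star)=0$. Also,
$$\sigma_\star\chi'(w_\star)=(\sigma\,\partial_zP-P\sigma')\big|_{w=z=w_\star}
=\sum_{0\le j<t<T}(t-j)\,\frac{w_\star^t\hat w^j-w_\star^j\hat w^t}{w_\star-\hat w}\,w_\star^{t+j-1}.$$
Every term is nonnegative, and the term $(t,j)=(1,0)$ equals one. Thus
$$\mu=(w_\star-\hat w)\phi(w_\star)>0,\qquad \nu=\chi'(w_\star)/\sigma_\star>0.$$
By (3), each trajectory has a constant $q_0$ with
$$q=q_0-\tfrac12\beta^2-\tfrac12\big[(w-\hat w)^2-(w_\star-\hat w)^2\big].$$

**Rescaling.** We use a singular Hopf scaling (Baer & Erneux, 1986). Set
$$\zeta=\kappa^{2/3},\qquad \beta=\sqrt\zeta\,X,\qquad q_0=\zeta Q,\qquad \int_{w_\star}^w\frac{dz}{\phi(z)}=\zeta\Big(Y+\frac{X^2}2\Big),$$
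with $X>0$. Then $w-w_\star=\zeta\phi(w_\star)(Y+X^2/2)+O(\zeta^2)$, and (9) becomes $\zeta\dot Y=\kappa\beta\chi/\phi$.

Dividing the vector field by the positive function $\sigma_\star\sqrt\zeta\,\beta$ gives
$$
\begin{aligned}
X'&=Q-\mu Y-\tfrac12(1+\mu)X^2-X^{-1}+O(\zeta),\\
Y'&=\zeta\,(Y+X^2/2)\,(\nu+O(\zeta)).
\end{aligned}
$$
The remainders are analytic in $(X,Y,Q,\zeta)$ near $\zeta=0$, so they keep their orders when differentiated in $X$, $Y$ or $Q$. At an equilibrium $w=w_\star$, and therefore $Y=-X^2/2$ and $Q=X^2/2+X^{-1}$ exactly.

Since $\mu\ne0$, we can replace $Y$ by the coordinate $v=X'$. This gives $X''=F(X,v)$, where
$$F=v\big[X^{-2}-(1+\mu)X+O(\zeta)\big]+\zeta\nu\big(X^2/2+X^{-1}-Q\big)+O(\zeta^2).$$

Let $X_0=(1+\mu)^{-1/3}$. Near $X_0$, the equilibrium value of $X$ is a smooth reparametrization of $Q$, because $dQ/dX=-\mu X_0\ne0$ at $X_0$. Along these equilibria, the trace $F_v$ of the Jacobian has a simple zero at $X_0+O(\zeta)$. At that point,
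$$
\begin{aligned}
\omega^2:=-F_X&=\zeta\nu\mu X_0+O(\zeta^2),&\qquad F_{XX}&=\zeta\nu(3+2\mu)+O(\zeta^2),\\
F_{Xv}&=-3(1+\mu)+O(\zeta),& F_{XXv}&=6(1+\mu)/X_0+O(\zeta),
\end{aligned}
$$
and $F_{vv},F_{vvv}=O(\zeta)$. For small $\zeta>0$, a pair of eigenvalues therefore crosses the imaginary axis transversally at $\pm i\omega\ne0$.

**Stability of the cycles.** The Hopf theorem states that such a crossing creates hyperbolic attracting cycles, for an interval of parameter values, if the first Lyapunov coefficient $\ell$ is negative (Guckenheimer & Holmes, 1983, Theorem 3.4.2). Their formula (3.4.11), in the coordinates $(X,-v/\omega)$, reads
$$16\ell=F_{XXv}+\omega^2F_{vvv}+F_{Xv}\big(F_{XX}/\omega^2+F_{vv}\big).$$
Substitution gives
$$16\ell=\frac{6(1+\mu)}{X_0}-\frac{3(1+\mu)(3+2\mu)}{\mu X_0}+O(\zeta)=-\frac{9(1+\mu)}{\mu X_0}+O(\zeta),$$
which is negative for small $\zeta$.

For each such $\zeta$, attracting cycles thus exist for an open interval of $Q$. Hyperbolic attracting cycles and their trapping neighborhoods persist under small changes of $Q$. Since $(X,Y,Q)$ are local coordinates on $(a,b,w)$-space, the union of the basins contains an open set. Every point of zero loss is a fixed point, so none lies on a cycle. ∎

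## Appendix B: Global Convergence

**Proof of Theorem 3.2.** To see that the rank condition is generic, take $J$ to consist of $m+o$ disjoint shift chains of length $T-1$, padded with zeros. Take the columns of $B_0$ and $R^\top$ to be the first vectors of these chains. The columns of $\mathcal K_{T-1}$ are then distinct basis vectors. Hence some maximal minor is a nonzero polynomial in $(W_0,B_0,R)$, and it vanishes only on a null set. The rank condition also implies that $R$ has rank $o$.

The teacher satisfies $h^\star=K((W_\star-\hat wI)h^\star+B_\star x)$. Iterating gives
$$y^\star=\sum_{j\ge0}A_\star(W_\star-\hat wI)^jB_\star K^{j+1}x.$$
Each factor $K$ delays by at least one step, so only the terms $j\le T-1$ contribute at times $t\le T$. For the same reason, and because $h_0=0$, we have $(K^Th)_t=0$ for $t\le T$. Lemma 2.1 with $N=T-1$ now gives
$$\Pi e_t=y_t^\star\qquad(t\le T)\tag{10}$$
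for every input and every $M\in\mathcal M$.

By (7), $\dot V=-2L$. The trajectory therefore stays in a compact sublevel set of $V$. The vector field is polynomial, so the solution is global, and $V\ge0$ gives the integral bound. Finally, $\dot L$ is bounded on the compact set. A nonnegative integrable function with bounded derivative tends to zero. ∎

**Proof of Proposition 3.3.** Identity (10) holds for each input sequence, so (7) applies with $\langle\cdot\rangle$ computed on the $k$th sequence alone. Since $V$ is quadratic,
$$
\begin{aligned}
V_{k+1}&=V_k-2\eta L_k+\tfrac{\eta^2}2\Big(\|\langle\varepsilon h^\top\rangle\|_F^2+\lambda\|R^\top\langle\varepsilon e^\top\rangle\|_F^2\Big)\\
&\le V_k-2\eta L_k+\eta^2L_k\big(\|h\|_T^2+\lambda\|R\|^2\|e\|_T^2\big),
\end{aligned}
$$
where the second line uses Cauchy–Schwarz. Let $1/\eta_0$ be a positive upper bound for the last bracket over the compact set $\{V\le V(0)\}$ and all admissible inputs. For $\eta\le\eta_0$, induction shows that the iterates remain in this set and satisfy $V_{k+1}\le V_k-\eta L_k$. Summing over $k$ finishes the proof. ∎

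## Appendix C: Width Threshold

We prove Proposition 3.4. Consider the system with two inputs
$$h_{t+1}=W_0h_t+B_0x_t+R^\top f_t,\qquad h_0=0.\tag{11}$$
Call a deterministic pair $(x,f)$ a *return of length $\ell\ge1$* if $x_0\ne0$ and $h_\ell=0$.

**A return exists.** From $[W_0^jB_0,W_0^jR^\top]_{0\le j\le T-2}$, delete the first column of $W_0^{T-2}B_0$. At least $n$ columns remain. They span $\mathbb R^n$ for almost every $(W_0,B_0,R)$, by the shift-chain example of Appendix B with the chains shortened to total length $n$ and the first of length at most $T-2$. Expressing the deleted column in terms of the others gives a return of length $T-1$.

**A shortest return is produced by feedback.** Choose a return of minimal length $\ell\le T-1$. We claim that the vectors $u_t=(h_t,x_t)$, $0\le t<\ell$, are linearly independent.

Otherwise, $\sum_{t\le j}\alpha_tu_t=0$ for some $j<\ell$ with $\alpha_j=1$. Here $j\ge1$, since $x_0\ne0$. Apply the filter $\sum_{t\le j}\alpha_tD^{j-t}$ to $(x,f,h)$. The result solves (11), has the same initial input $x_0$, and has hidden state $\sum_t\alpha_th_t=0$ at time $j$. This contradicts minimality.

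We can therefore choose $\Theta$ with $\Theta u_t=f_t$ for $t<\ell$. Put $M=M_0+R^\top\Theta$, and set $x_t=0$ for $t\ge\ell$. In the network $M$, this input produces $u_t=0$ for all $t\ge\ell$.

**A non-optimal fixed point.** Let $\xi=(1-\hat wD)x$, regarded as a nonzero vector in $\mathbb R^{Tm}$. Let $\Phi$ be the linear map from the stacked inputs at times $0,\dots,T-1$ to $e_T$. Since $K(1-\hat wD)=D$, the vector $\Phi\xi$ equals the value of $u_{T-1}$ under input $x$. Thus $\Phi\xi=0$.

Now let $\mathbf x\in\mathbb R^{Tm}$ be the white input, and fix $A$ and a nonzero $v\in\mathbb R^o$. A delay-line teacher is stable and can realize any linear function of $\mathbf x$ at time $T$. Choose it so that $\varepsilon_T=v\,\xi^\top\mathbf x$. Then
$$\langle\varepsilon e^\top\rangle=v(\Phi\xi)^\top=0,\qquad \langle\varepsilon h^\top\rangle=\langle\varepsilon e^\top\rangle M^\top=0,$$
while $L=\frac12|v|^2|\xi|^2>0$. ∎

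## Appendix D: Long Sequences

Under either loss allowed in Section 3.4, $\|Dz\|_T\le\|z\|_T$ for every signal of the form $z=\sum_{j\ge0}P_jD^jx$. For the sequence average, delaying removes the last term of the sum. For the terminal average with white input, $\mathbb E|z_t|^2=\sum_{j\le t}\|P_j\|_F^2$ is nondecreasing in $t$. It follows that
$$\|Kz\|_T\le\tau\|z\|_T.\tag{12}$$
Also $\|x\|_T^2\le2m$, and $\|y^\star\|_T$ is bounded independently of $T$ for a stable teacher.

### D.1 Proof of Lemma 3.5

Put $\alpha=\gamma^{-2}\|R\|\|y\|_T$. Since $C$ is conserved,
$$\|M^\top h\|_T^2=\langle h^\top Ch\rangle+2\langle(Rh)^\top y\rangle\le\gamma^2(\|h\|_T+\alpha)^2.$$
By (1), Cauchy–Schwarz and (12),
$$\|h\|_T^2=\langle(M^\top h)^\top e\rangle\le\rho\,(\|h\|_T+\alpha)(\|h\|_T+\|x\|_T).$$
Taking square roots and bounding the geometric mean by the arithmetic mean gives
$$\|h\|_T\le\sqrt\rho\,\Big(\|h\|_T+\frac{\alpha+\|x\|_T}2\Big).$$
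The lemma follows because $\sqrt\rho/(2(1-\sqrt\rho))\le1/(1-\rho)$. ∎

### D.2 Proof of Theorem 3.6

Set $\gamma^2=g^2+2g_B^2$, so that $\rho=\gamma\tau<1$. The constants $c_i$ below depend only on the teacher, $\hat w$ and the gains.

**Step 1: a deterministic bound.** Suppose that $C\preceq\gamma^2I$, that $R$ has rank $o$, and that $\Pi$ is a decoder for $G_0,\dots,G_N$. Define
$$\tilde y=\sum_{j=0}^NG_jK^{j+1}x,\qquad \theta=\frac{\tau^{N+1}\|\Pi_hJ^N\|}{1-\rho},$$
$$E=\|\tilde y-y^\star\|_T+\theta\big(\|x\|_T+\gamma^{-2}\|R\|\|y^\star\|_T\big).$$
Assume $\theta\|R\|\le\gamma^2/4$. Combining (5), (12), Lemma 3.5 and $\|y\|_T\le\|y^\star\|_T+\|\varepsilon\|_T$ gives
$$\|\Pi e-y^\star\|_T\le E+\tfrac14\|\varepsilon\|_T.$$
By (7),
$$\dot V\le-\tfrac34\|\varepsilon\|_T^2+E\|\varepsilon\|_T\le-L+E^2.$$
Here $E$ is constant during training. Thus $V$ grows at most linearly, the solution is global, and
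$$\frac1S\int_0^SL\,ds\le E^2+\frac{V(0)}S.\tag{13}$$

**Step 2: approximating the teacher.** Write
$$H(z)=zA_\star(I-zW_\star)^{-1}B_\star,\qquad K(z)=\frac z{1-\hat wz},$$
so that $y^\star=H(D)x$. Choose $1<r_1<r_2$ such that $1/r_2$ exceeds both $|\hat w|$ and the spectral radius of $W_\star$. The Möbius map $K$ sends the discs $|z|\le r_i$ onto closed discs $\Delta_i$, with $0\in\operatorname{int}\Delta_1$ and $\Delta_1\subset\operatorname{int}\Delta_2$.

The function $F$ defined by $F(K(z))=H(z)/K(z)$ is holomorphic near $\Delta_2$. Let $F_d$ be its Taylor polynomial of degree $d$ about the center of $\Delta_2$. Then $\|F-F_d\|\le c_1\rho_1^d$ on $\Delta_1$, for some $\rho_1<1$.

Expand $F_d(z)=\sum_{j\le d}G_jz^j$, and put $G_j=0$ for $d<j\le N$. The polynomials $F_d$ are uniformly bounded on $\Delta_1$, so Cauchy's estimates at zero give $\|G_j\|_F\le c_2^{j+1}$. Cauchy's estimates on $|z|=r_1$ show that the Taylor coefficients of $H-K\,F_d(K)$ have norms summing to $O(\rho_1^d)$. Since $D$ is a contraction,
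$$\|\tilde y-y^\star\|_T\le c_3\rho_1^d\qquad\text{for all }T.\tag{14}$$

**Step 3: constructing the decoder.** Let
$$Z=[\,O^jB_0/g_B,\;O^jR^\top/g_R\,]_{0\le j<N},$$
and assume $n\ge4N$. Each entry of $Z^\top Z$ has the form $v^\top O^jv'$, where $|j|<N$ and $v,v'\sim\mathcal N(0,I/n)$ are either independent or equal.

If they are independent, the entry has second moment $1/n$. If they are equal, then conditionally on $O$ it has mean $\operatorname{Tr}(O^j)/n$ and variance at most $2/n$. For Haar orthogonal $O$, one has $\mathbb E(\operatorname{Tr}O^j)^2\le j+1$ whenever $1\le j\le n/4$ (Diaconis & Evans, 2001). Every entry of $Z^\top Z-I$ therefore has second moment at most $3/n$. Markov's inequality gives
$$\Pr\big(\|Z^\top Z-I\|_F>\tfrac12\big)\le12N^2(m+o)^2/n.\tag{15}$$

Outside this event, the eigenvalues of $Z^\top Z$ lie in $[\frac12,\frac32]$. So do those of its principal submatrices $B_0^\top B_0/g_B^2$ and $RR^\top/g_R^2$. In particular, $R$ has rank $o$ and
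$$C=M_0M_0^\top=g^2I+B_0B_0^\top\preceq\gamma^2I.$$
Since $J=gO$, the matrix
$$\Pi_h=\big[\,G_{j+1}/(g_Bg^j),\;0\,\big]_{0\le j<N}\,(Z^\top Z)^{-1}Z^\top$$
satisfies (4). Its decoder obeys
$$\|\Pi\|_F^2\le\|G_0\|_F^2+\frac2{g_B^2}\sum_{j<N}\frac{\|G_{j+1}\|_F^2}{g^{2j}}\le c_4^{\,d+1},\qquad \theta\le\frac{\tau\rho^N\|\Pi\|_F}{1-\rho}.\tag{16}$$

**Step 4: choosing the parameters.** Take $d=\lceil c_5\log(1/\delta)\rceil$ and then $N=\lceil c_6\log(1/\delta)\rceil\ge d$. By (14) and (16), sufficiently large $c_5$ and $c_6$ ensure that $E^2\le\delta$ and $\theta\|R\|\le\gamma^2/4$ for all $T$. For large enough $c$, the width assumption gives $n\ge4N$ and makes (15) at most $\delta'$.

With $\lambda=1$, and using that $R^+R$ is an orthogonal projection of rank $o$,
$$V(0)\le\tfrac12\|R\|_F^2+\|R^+RM_0\|_F^2+\|R^+\Pi\|_F^2\le\tfrac34og_R^2+o\gamma^2+\frac{2\|\Pi\|_F^2}{g_R^2}.$$
By (16), this is at most $c\,\delta^{-p}$ for suitable $c$ and $p$. Equation (13) gives the stated bound.

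Finally, suppose the spectral radius of $W_\star-\hat wI$ is less than $g$. In place of Step 2, take $G_j=A_\star(W_\star-\hat wI)^jB_\star$ for $j\le N$. The sum in (16) is then bounded independently of $N$. The teacher expansion in Appendix B and (12) give $\|\tilde y-y^\star\|_T=O(\rho^N)$, uniformly in $T$. Hence $V(0)$ is bounded independently of $\delta$, and $p=0$ suffices. ∎
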